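# The Exact Limit of Acceleration in the Mean for Approximate Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Zhang showed that momentum improves the convergence rate of the expected iterate of approximate Newton from $\pi$ to about $1-\sqrt{1-\pi}$, where $\pi$ measures the error of the approximate Hessian. We determine exactly how far this can be improved. Suppose that a randomized method for a quadratic problem uses $T$ gradients, $m$ approximate Hessians and $s$ sub-sampled Hessians. As the dimension grows, the best worst-case relative error of its mean converges to
$$\frac{2\rho^k}{1+\rho^{2k}},\qquad k=\min\{2T+s,\;m\},\qquad \rho=\frac{1-\sqrt{1-\pi}}{1+\sqrt{1-\pi}}.$$
Thus one gradient is worth two Chebyshev steps, and no more. The lower bound needs no span condition and no variance bound. Up to a polynomial factor, it already holds in polynomial dimension. A simple algorithm attains the limiting value in every dimension.

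## 1 Introduction

Stochastic second-order methods replace the Hessian of a finite sum by a cheap random matrix $H$ [22]. Their local behavior is governed by the quadratic problem
$$\min_{x\in\mathbb R^d}F(x)=\tfrac12x^\top Ax-b^\top x,\qquad A\succ0,\qquad x^*=A^{-1}b. \tag{1}$$

Ye and Zhang [23] studied approximate Hessians with
$$(1-\pi)A^{-1}\preceq \mathbb E[H^{-1}]\preceq A^{-1},\qquad 0<\pi<1. \tag{2}$$
They proved that Nesterov's momentum gives a rate arbitrarily close to $1-\sqrt{1-\pi}$. Their theorems control the *bias* of an iterate $\hat x$,
$$\big\|\mathbb E[A^{-1/2}\nabla F(\hat x)]\big\|=\|\mathbb E\hat x-x^*\|_A .$$
Richtárik and Takáč [19] and Loizou and Richtárik [15] also proved accelerated rates for expected iterates. The bias is the error that survives averaging over independent runs, so it also limits distributed Newton methods [10].

The known lower bounds do not say how small the bias can be. The classical bound [16] concerns deterministic methods. The bounds for randomized methods [21, 4, 6], including the recent ones of Dereziński, Epperly and Meyer [9] and of Shamir [20], show that the error is large with constant probability. This does not constrain the mean, because a rare large output can cancel the typical error. Arjevani, Shalev-Shwartz and Shamir [1] do bound the bias, but only for stationary linear iterations. The bounds for sub-sampled Newton methods in [2] also restrict the form of the updates. If the number of queries is limited only in expectation, random truncation removes the bias altogether [12, 18].

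We ask for the smallest bias that any method can guarantee with a fixed budget. Our results are as follows.

- We find the minimax bias exactly in the limit of high dimension (Theorem 1). Let $\pi$ be close to one and the accuracy high. With one approximate Hessian per gradient, the iteration bound of [23] can be divided by two and no more. With two or more, it can be divided by four and no more.
- We show that the same exponent is forced in polynomial dimension (Theorem 2).
- We give an algorithm that attains the bound (Theorem 7). With gradients alone, its mean converges at the square of the Chebyshev rate.

The lower bound has three steps. The mean of any adaptive method solves a determinantal differential equation in $(A,b)$. Hiding a small problem inside a large one reduces this mean to a scalar function of the eigenvalues. Cayley's identity then forces that function to be a polynomial of low degree.

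Several ingredients have precedents. Childs, Hung and Li [7] use low-rank Fourier support for quantum matrix-vector queries over finite fields. Our differential equation is analogous to John's range condition for the X-ray transform [14]. The hiding step uses an orthogonality argument of the kind in [11]. The algorithm uses the Gaussian smoothing estimator [17], and degree doubling for scalar quadratic forms is familiar from Gauss quadrature [13].

## 2 Notation and Preliminaries

### 2.1 Notation

Let $\mathbb S^d$ be the space of real symmetric $d\times d$ matrices with the trace inner product, and let $\|x\|_A^2=x^\top Ax$. We write $\operatorname{adj}(\Theta)$ for the adjugate of $\Theta$ and $e_j(\Theta)$ for the sum of its $j\times j$ principal minors.

The gradient on $\mathbb S^d$ is the matrix $\partial$ with entries $\frac{1+\delta_{ij}}2\frac{\partial}{\partial A_{ij}}$. Its entries commute, so $\operatorname{adj}(\partial)$ and $e_j(\partial)$ are well defined. For a scalar function $g$, we write $g(A)$ for the associated matrix function and $g[\lambda_1,\dots,\lambda_j]$ for its divided difference.

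### 2.2 Assumptions

Fix integers $T,m\ge1$ and $s\ge0$. Throughout the paper,
$$r=2T+s,\qquad q=r+1.$$

**Assumption 1 (information).** An instance consists of $(A,b)$ and the laws of two random matrices. The first, $H$, is positive definite and satisfies (2). The second, $X$, is symmetric and satisfies $\mathbb EX=A$. A method sees $m$ copies of $H$ and $s$ copies of $X$ in full, all independent. It makes at most $T$ adaptive queries $y\mapsto(F(y),\nabla F(y))$ and outputs $\hat x$. Its queries and output are arbitrary Borel functions of its observations and a random seed.

**Assumption 2 (integrability).** For each $M$, the first moment $\mathbb E\|\hat x\|$ is bounded over the instances in which $\|A\|$, $\|A^{-1}\|$, $\|b\|$, $\mathbb E\|H\|$ and $\mathbb E\|X\|$ are at most $M$.

The bound in Assumption 2 may depend on $M$, $d$ and the method in any way. We use it only to exchange integrals. All methods below satisfy both assumptions. Define
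$$\mathcal B_d(T,m,s)=\inf_{\text{methods}}\ \sup_{\text{instances},\,b\neq0}\frac{\|\mathbb E\hat x-x^*\|_A}{\|x^*\|_A},$$
where the ratio is infinite if $\hat x$ is not integrable. The denominator is the error of the starting point $0$.

For $0<\mu<1$, a *plain instance* has $\mu I\preceq A\preceq I$ and no approximate Hessians. Its samples are $X=aa^\top$ with $a\sim N(0,A)$, and the method may see $a$ itself. Let $\mathcal G_d(\mu)$ be the minimax relative bias on plain instances, with $T$ queries and $s$ samples. Put
$$\Omega_d=\{A\in\mathbb S^d:\mu I\prec A\prec I\}.$$

Given known $(A',b')$, a method for $(A,b)$ can simulate the plain instance $(A\oplus A',(b,b'))$ with the same budget. We call this *padding*. Padding with $b'=0$ shows that $\mathcal G_d(\mu)$ is nondecreasing in $d$.

### 2.3 Chebyshev Polynomials

Let $\mathsf C_k$ be the Chebyshev polynomial of degree $k\geq1$, and put
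$$\rho_\mu=\frac{1-\sqrt\mu}{1+\sqrt\mu},\qquad \Gamma_k(\mu)=\mathsf C_k\Big(\frac{1+\mu}{1-\mu}\Big)=\frac{\rho_\mu^{k}+\rho_\mu^{-k}}2 .$$
The polynomial $\mathsf C_k\big(\frac{1+\mu-2\lambda}{1-\mu}\big)$ takes alternating values $\pm1$ at $k+1$ points of $[\mu,1]$. Let $\ell_0,\dots,\ell_k$ be the Lagrange basis at these points. The numbers $\ell_i(0)$ also alternate in sign, so $\sum_i|\ell_i(0)|=\Gamma_k(\mu)$.

Let $\nu_k$ be the probability measure with mass $|\ell_i(0)|/\Gamma_k(\mu)$ at the $i$-th point. By interpolation, every polynomial $R$ of degree at most $k$ with values in a normed space satisfies
$$\|R(0)\|\le\Gamma_k(\mu)\int\|R\|\,d\nu_k. \tag{3}$$

### 2.4 Two Facts on Symmetric Matrices

The symmetric Cayley identity [5] states that, for $A\succ0$, $t\in\mathbb R$ and an index set $J$ of size $j$,
$$\det(\partial_{JJ})(\det A)^t=t\big(t+\tfrac12\big)\cdots\big(t+\tfrac{j-1}2\big)(\det A)^t\det\big((A^{-1})_{JJ}\big). \tag{4}$$
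Summing over $J$ and differentiating at $t=0$ gives
$$e_j(\partial)\log\det A=\beta_j\,e_j(A^{-1}),\qquad \beta_j=(j-1)!/2^{j-1}. \tag{5}$$

By Weyl's integration formula, Lebesgue measure on $\mathbb S^d$ is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda\,dU$, where $A=U\operatorname{diag}(\lambda)U^\top$ and $dU$ is Haar measure. Call a probability measure $\nu$ on $[\mu,1]$ *regular* if it has a density bounded away from zero. For regular $\nu$ and every Borel $\Phi\ge0$, it follows that
$$\int_{\Omega_d}\Phi(A)\,dA\le C_{d,\nu}\,\mathbb E\,\Phi\big(U\operatorname{diag}(\lambda)U^\top\big),\qquad \lambda\sim\nu^{\otimes d}. \tag{6}$$

## 3 The Limit of Accelerated Approximate Newton

**Theorem 1.** *Let $0<\pi<1$ and $k=\min\{2T+s,m\}$. Then $\mathcal B_d(T,m,s)\le1/\Gamma_k(1-\pi)$ for every $d$, and*
$$\lim_{d\to\infty}\mathcal B_d(T,m,s)=\frac1{\Gamma_k(1-\pi)}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\pi\ge1/2$ and $d\ge\big(\frac r{1-\pi}\big)^{C}$, then*
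$$\mathcal B_d(T,m,s)\ge\Big(\frac r{1-\pi}\Big)^{-C}\rho_{1-\pi}^{\,k}.$$

The table compares the resulting rates per gradient. Here $\rho=\rho_{1-\pi}$ and $\delta=\sqrt{1-\pi}$.

| Information per gradient | Rate | As $\delta\to0$ |
|---|---|---|
| One $H$, bound of [23] | arbitrarily close to $1-\delta$ | $1-\delta$ |
| One $H$, optimal | $\rho$ | $\approx1-2\delta$ |
| Two or more $H$, optimal | $\rho^2$ | $\approx1-4\delta$ |
| $j$ samples $X$ and at least $j+2$ copies of $H$, optimal | $\rho^{j+2}$ | $\approx1-2(j+2)\delta$ |

### 3.1 Theoretical Analysis

We first treat plain instances. For a method with mean $h(A,b)=\mathbb E\hat x$, define its *response matrix*
$$G(A)=\mathbb E_{b\sim N(0,I)}\big[h(A,b)\,b^\top\big].$$
An exact solver has $G(A)=A^{-1}$. The first lemma gives constraints that hold however the queries are chosen.

**Lemma 3.** *Consider a method for plain instances in dimension $d\ge q$. Suppose that $\|h(A,b)\|\le C(1+\|b\|)$ for all $A\in\Omega_d$ and $b\ne0$. Then every $\varphi\in C_c^\infty(\Omega_d)$ satisfies*
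$$\int\operatorname{tr}G(A)\;e_q(\partial)\varphi(A)\,dA=0. \tag{7}$$
*If $d=q$, then also*
$$\int\operatorname{tr}\big(G(A)\operatorname{adj}(\partial)\varphi(A)\big)\,dA=0. \tag{8}$$

These equations have many non-polynomial solutions, in which the response along one eigenvector depends on all the eigenvalues. The next lemma shows that such dependence does not help in high dimension.

**Lemma 4.** *Suppose that $\mathcal G_N(\mu)<\epsilon$ for all $N$, and let $\nu$ be regular. Then there is $g\in L^2(\nu)$ such that $G(A)=g(A)$ satisfies (8) on $\Omega_q$ and*
$$\int(1-\lambda g(\lambda))^2\,\frac{d\nu}\lambda\le\epsilon^2\int\frac{d\nu}\lambda. \tag{9}$$

**Lemma 5.** *If $g\in L^2(\mu,1)$ and $G(A)=g(A)$ satisfies (8) on $\Omega_q$, then $g$ agrees almost everywhere with a polynomial of degree at most $r-1$.*

The lemmas are proved in Appendices A, B and C. Together they give the sharp bound for plain instances.

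**Theorem 6.** *For every $0<\mu<1$, we have $\lim_{d\to\infty}\mathcal G_d(\mu)\ge1/\Gamma_r(\mu)$.*

*Proof.* Let $\epsilon>\lim_d\mathcal G_d(\mu)$. Choose regular measures $\nu^{(n)}$ that converge weakly to $\nu_r$. Apply Lemmas 4 and 5 with $d\nu\propto\lambda\,d\nu^{(n)}$. This gives polynomials $R_n(\lambda)=1-\lambda g(\lambda)$ of degree at most $r$ with
$$R_n(0)=1,\qquad \int R_n^2\,d\nu^{(n)}\le\epsilon^2.$$

The Gram matrix of $1,\lambda,\dots,\lambda^r$ under $\nu^{(n)}$ converges to the Gram matrix under $\nu_r$. The latter is positive definite because $\nu_r$ has $r+1$ atoms. Hence
$$\epsilon^2\ge(1-o(1))\int R_n^2\,d\nu_r\ge\frac{1-o(1)}{\Gamma_r(\mu)^2},$$
where the last step uses (3) and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.* The upper bound is Theorem 7 below. If $\mu=1-\pi$, then $H=I$ satisfies (2) on every plain instance and carries no information. Therefore
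$$\mathcal B_d(T,m,s)\ge\mathcal G_d(1-\pi). \tag{10}$$

Next we show that, for every $0<\mu<1$,
$$\mathcal B_d(T,m,s)\ge\mathcal G_d(\mu)/\Gamma_m(1-\pi). \tag{11}$$
Take a method with relative bias at most $\epsilon$, and a plain instance with parameter $\mu$. Let $H=A$ with probability $p$ and $H=I$ otherwise. Since $I\preceq A^{-1}$, condition (2) holds for all $p\in[1-\pi,1]$.

For $S\subseteq\{1,\dots,m\}$, let $h_S$ be the mean output when the copies indexed by $S$ are set to $A$ and the others to $I$. The error of the mean is
$$R(p)=\sum_{S}p^{|S|}(1-p)^{m-|S|}h_S-x^* .$$
This is a polynomial of degree at most $m$, and $\|R(p)\|_A\le\epsilon\|x^*\|_A$ on $[1-\pi,1]$. By (3),
$$\|h_\emptyset-x^*\|_A=\|R(0)\|_A\le\Gamma_m(1-\pi)\,\epsilon\,\|x^*\|_A.$$

The vector $h_\emptyset$ is the mean of a method for plain instances, obtained by feeding identity matrices to the given method. This method satisfies Assumption 2, because $S=\emptyset$ has probability $\pi^m$ when $p=1-\pi$. This proves (11).

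Now let $d\to\infty$ in (10) and (11), and apply Theorem 6. In (11), let $\mu\to0$ afterwards, so that $\Gamma_r(\mu)\to1$. We obtain the two lower bounds $1/\Gamma_r(1-\pi)$ and $1/\Gamma_m(1-\pi)$. ∎

Theorem 2 follows from (7) with an explicit test function. Its proof is in Appendix D.

## 4 An Optimal Approximate Newton Method

Let $k=\min\{2T+s,m\}$ and
$$R(\lambda)=\mathsf C_k\Big(\frac{2-\pi-2\lambda}{\pi}\Big)\Big/\Gamma_k(1-\pi).$$
The roots of $R$ are real, $R(0)=1$, and $k\le2T+s$. We can therefore factor $R=R_1\cdots R_T$, where
$$R_t(\lambda)=1+\sum_{j=1}^{k_t}c_{t,j}\lambda^j,\qquad \sum_tk_t=k,\qquad\sum_t(k_t-2)_+\le s .$$

> **Algorithm 1.** Degree-doubling approximate Newton.
>
> Each occurrence of $H$ or $X$ uses a fresh copy. Set $x^{(0)}=0$. For $t=1,\dots,T$:
>
> 1. Draw $\xi\sim N(0,I)$ and set $\sigma=1+\|x^{(t-1)}\|$.
> 2. Query $v=\nabla F(x^{(t-1)}+\sigma\xi)$.
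> 3. Compute the first $k_t$ of the vectors
> $$p_1=H^{-1}v,\qquad p_2=\frac{v^\top p_1}{2\sigma}H^{-1}\xi,\qquad p_j=H^{-1}Xp_{j-1}\quad(j\ge3).$$
> 4. Set $x^{(t)}=x^{(t-1)}+\sum_{j=1}^{k_t}c_{t,j}\,p_j$.

**Theorem 7.** *Algorithm 1 satisfies Assumptions 1 and 2. On every instance,*
$$\|\mathbb Ex^{(T)}-x^*\|_A\le\|x^*\|_A/\Gamma_k(1-\pi).$$

*Proof.* The choice of the $k_t$ respects the budgets. Put $P=\mathbb E[H^{-1}]$. We have
$$\mathbb E\|H^{-1}\|\le\operatorname{tr}A^{-1},\qquad\|v\|\le(\|A\|+\|b\|)\,\sigma\,(1+\|\xi\|).$$
Hence the conditional first moment of each $p_j$ is at most $C\sigma$, with $C$ uniform over the instances in Assumption 2. Integrability and Assumption 2 follow by induction on $t$.

Condition on the past and put $u=x^{(t-1)}-x^*$, so that $v=Au+\sigma A\xi$. Then $\mathbb Ep_1=PAu$. Odd Gaussian moments vanish, so
$$\mathbb E[(v^\top Pv)\,\xi]=2\sigma APAu .$$
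By independence, $\mathbb Ep_2=(PA)^2u$, and then $\mathbb Ep_j=(PA)^ju$ for all $j$. The conditional mean of $x^{(t)}-x^*$ is therefore $R_t(PA)u$. Iterating gives
$$A^{1/2}(\mathbb Ex^{(T)}-x^*)=-R(A^{1/2}PA^{1/2})\,A^{1/2}x^*.$$
By (2), the spectrum of $A^{1/2}PA^{1/2}$ lies in $[1-\pi,1]$. On this interval $|R|\le1/\Gamma_k(1-\pi)$. ∎

The injected noise grows with the dimension, and we make no claim about the accuracy of a single run. Thus Theorem 7 is consistent with the constant-probability lower bounds of [9, 20].

### 4.1 Sub-sampled Newton

Suppose it is known that $(L/\kappa)I\preceq A\preceq LI$. Then $H=LI$ is available at no cost and satisfies (2) with $1-\pi=1/\kappa$. By Theorems 6 and 7, the minimax relative bias with $T$ gradients and $s$ sampled Hessians tends to
$$1\Big/\mathsf C_{2T+s}\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

The sub-sampled method of [23] uses a number of samples per iteration proportional to $c^{-2}$, and its stated rate is about $1-(1+2c\kappa)^{-1/2}$. Its speedup therefore grows as the fourth root of the sample size. Under the same criterion, the optimal speedup is linear in the sample size.

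The upper bound covers both uniform sampling and row norm squares sampling in [23]. The lower bound uses rank-one samples from a Gaussian population. For $s>0$, we do not claim that it remains exact under an additional fixed bound on $\|X\|$.

## 5 Conclusion

We have found the exact high-dimensional minimax bias of approximate Newton methods on quadratics. Each gradient contributes two degrees to the Chebyshev polynomial, and each sampled Hessian contributes one. Each degree requires one approximate Hessian. No method does better, even with adaptive queries and unbounded variance. In polynomial dimension we have determined the value up to a polynomial factor, and we leave open whether the exact constant is already approached there.

## References

[1] Y. Arjevani, S. Shalev-Shwartz and O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833.

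[2] Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. arXiv:1611.04982.

[3] Z. D. Bai. Convergence rate of expected spectral distributions of large random matrices. Part I. Wigner matrices. *Ann. Probab.* 21, 1993.

[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212.

[5] S. Caracciolo, A. D. Sokal and A. Sportiello. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. *Adv. Appl. Math.* 50, 2013.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM* 71, 2024.

[7] A. M. Childs, S.-H. Hung and T. Li. Quantum query complexity with matrix-vector products. arXiv:2102.11349.

[8] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

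[9] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[10] M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*, 2019.

[11] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[12] M. Filippone and R. Engler. Enabling scalable stochastic gradient-based inference for Gaussian processes by employing the Unbiased LInear System SolvEr (ULISSE). *ICML*, 2015.

[13] G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

[14] F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4, 1938.

[15] N. Loizou and P. Richtárik. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. arXiv:1712.09677.

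[16] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.

[18] A. Potapczynski, L. Wu, D. Biderman, G. Pleiss and J. P. Cunningham. Bias-free scalable Gaussian processes via randomized truncations. *ICML*, 2021.

[19] P. Richtárik and M. Takáč. Stochastic reformulations of linear systems: algorithms and convergence theory. arXiv:1706.01108.

[20] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

[21] M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386.

[22] H. Ye, L. Luo and Z. Zhang. Approximate Newton methods and their local convergence. *ICML*, 2017.

[23] H. Ye and Z. Zhang. Nesterov's acceleration for approximate Newton. arXiv:1710.08496.

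## A Proof of Lemma 3

Write $z=(A,b)$ for a point of $\mathcal E=\mathbb S^d\times\mathbb R^d$. The *rank* of $w=(\Theta,\theta)\in\mathcal E$ is the rank of the $d\times(d+1)$ matrix $[\Theta\ \ \theta]$. For compactly supported $\psi$, let $\tilde\psi(w)=\int e^{\langle w,z\rangle}\psi(z)\,dz$ be its Laplace transform.

Let $Q$ be a homogeneous polynomial that vanishes at all points of rank at most $r$. Let $\Phi\in C_c^\infty(\Omega_d\times\mathbb R^d)$, and put $\psi=Q(\partial,\nabla_b)\Phi$. We first prove
$$\int h(z)\,\psi(z)\,dz=0. \tag{12}$$
Integration by parts gives $\tilde\psi(w)=Q(-w)\tilde\Phi(w)$. So $\tilde\psi$ vanishes at all points of rank at most $r$.

**The samples.** Fix $a=(a_1,\dots,a_s)$ and put $\psi_a(z)=\psi(z)\prod_jn_A(a_j)$, where $n_A$ is the density of $N(0,A)$. By Fourier inversion,
$$n_A(a_j)=\text{const}\cdot\int e^{i\omega^\top a_j-\omega^\top A\omega/2}\,d\omega,$$
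with a constant that depends only on $d$. Since $A\succeq\mu I$ on the support of $\psi$, Fubini's theorem gives
$$\tilde\psi_a(\Theta,\theta)=\text{const}\cdot\int e^{i\sum_j\omega_j^\top a_j}\;\tilde\psi\Big(\Theta-\tfrac12\sum_{j=1}^s\omega_j\omega_j^\top,\ \theta\Big)\,d\omega_1\cdots d\omega_s .$$
The shift raises the rank by at most $s$. Hence $\tilde\psi_a$ vanishes at all points of rank at most $2T$.

**Fixed queries.** We have $2F(y)=y^\top\nabla F(y)-b^\top y$. A query at $y$ is therefore equivalent to observing $Ay-b$ and $b^\top y$. Queries at $y_1,\dots,y_T$ reveal exactly the orthogonal projection $\Pi_Wz$ onto the subspace
$$W=\Big\{\Big(\tfrac12\sum_t(u_ty_t^\top+y_tu_t^\top),\ \sum_t(\alpha_ty_t-u_t)\Big):u_t\in\mathbb R^d,\ \alpha_t\in\mathbb R\Big\}.$$
The columns of any element of $W$ lie in the span of its $u_t$ and the $y_t$. So every element has rank at most $2T$, and $\tilde\psi_a$ vanishes on $W$.

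The restriction of $\tilde\psi_a$ to $W$ is the Laplace transform of the marginal of $\psi_a$ on $W$. This marginal is continuous and compactly supported, so it is zero:
$$\int_{W^\perp}\psi_a(w+u)\,du=0\qquad\text{for all }w\in W. \tag{13}$$

**Adaptive queries.** Fix the seed as well as $a$. The output is now a function $\phi(z)$ that depends only on the transcript. By Assumption 2, $\int\|\phi\|\,|\psi_a|\,dz<\infty$ for almost every seed and $a$.

Extend the rules of the method to all transcripts in any Borel way, and run it on a standard Gaussian point $Z\in\mathcal E$. The transcript determines $W$ and $\Pi_WZ$. Conditional on it, $Z-\Pi_WZ$ is standard Gaussian on $W^\perp$. This follows by induction on the queries: each query is determined by the earlier answers, and it reveals the projection of the remaining Gaussian onto a subspace determined by those answers.

Let $\gamma_{\mathcal E}$ and $\gamma_W$ be the standard Gaussian densities on $\mathcal E$ and $W$. Conditioning on the transcript and using (13), we get
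$$\int\phi\,\psi_a\,dz=\mathbb E\,\frac{\phi(Z)\psi_a(Z)}{\gamma_{\mathcal E}(Z)}=\mathbb E\Big[\frac{\phi(Z)}{\gamma_W(\Pi_WZ)}\int_{W^\perp}\psi_a(\Pi_WZ+u)\,du\Big]=0 .$$
Integrating over $a$ and the seed proves (12).

**Choice of $Q$.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Since $h$ grows at most linearly in $b$, a cutoff and dominated convergence extend (12) to $\Phi=\varphi(A)\gamma(b)$ and $\Phi=\varphi(A)b_i\gamma(b)$.

Take $Q=e_q(\Theta)$ and $\Phi=\varphi(A)b_i\gamma(b)$ in the $i$-th coordinate of (12). Summing over $i$ gives (7).

If $d=q$, take $Q=(\operatorname{adj}(\Theta)\theta)_i$. By Cramer's rule this is, up to sign, a $q\times q$ minor of $[\Theta\ \ \theta]$. So it vanishes at rank at most $r$. Use $\Phi=\varphi(A)\gamma(b)$ in the $i$-th coordinate of (12), together with $\nabla\gamma=-b\gamma$. Summing over $i$ gives (8). ∎

## B Proof of Lemma 4

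**Symmetrization.** For each $N>q$, take a method in dimension $N$ with relative bias at most $\epsilon$. We may apply a Haar-random rotation to the instance and undo it on the output. This does not increase the worst-case bias. The resulting mean satisfies
$$h_N(UAU^\top,Ub)=Uh_N(A,b),\qquad \|h_N(A,b)\|\le\frac{1+\epsilon}\mu\|b\|\quad(b\neq0).$$
Hence the response matrix satisfies $G_N(UAU^\top)=UG_N(A)U^\top$.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Diagonal sign changes show that $G_N(\Lambda)$ is diagonal. Permutations show that its $j$-th entry has the form $u_N(\lambda_j;\lambda_{-j})$, where $u_N$ is symmetric in its last $N-1$ arguments.

For standard Gaussian $b$, the $j$-th coordinate of $h_N(\Lambda,b)-\Lambda^{-1}b$ has covariance $u_N(\lambda_j;\lambda_{-j})-1/\lambda_j$ with $b_j$. By the Cauchy–Schwarz inequality,
$$\sum_j\lambda_j\Big(u_N(\lambda_j;\lambda_{-j})-\frac1{\lambda_j}\Big)^2\le\mathbb E_b\|h_N(\Lambda,b)-\Lambda^{-1}b\|_\Lambda^2\le\epsilon^2\sum_j\frac1{\lambda_j}.$$

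Now draw the $\lambda_j$ independently from $\nu$, and write $u_N=u_N(\lambda_1;\lambda_{-1})$. By symmetry,
$$\mathbb E\big[\lambda_1(u_N-1/\lambda_1)^2\big]\le\epsilon^2\int\frac{d\nu}\lambda .$$
In particular, $\mathbb Eu_N^2\le M$ for a constant $M$ independent of $N$. By Jensen's inequality, $g_N(\lambda_1)=\mathbb E[u_N\mid\lambda_1]$ satisfies (9).

**A few eigenvalues have little influence.** Put $n=\lfloor(N-1)/r\rfloor$. Choose disjoint sets $J_1,\dots,J_n\subseteq\{2,\dots,N\}$ of size $r$, with $J_1=\{2,\dots,q\}$. Define
$$D_i=\mathbb E[u_N\mid\lambda_1,\lambda_{J_i}]-g_N(\lambda_1).$$
Given $\lambda_1$, the $D_i$ are independent, identically distributed and centered. Also $\mathbb E[u_ND_i]=\mathbb ED_i^2$. Therefore
$$0\le\mathbb E\Big(u_N-\sum_iD_i\Big)^2=\mathbb Eu_N^2-n\,\mathbb ED_1^2,\qquad\text{so}\qquad\mathbb ED_1^2\le M/n. \tag{14}$$

**Hiding a problem of dimension $q$.** Fix $\Lambda'=\operatorname{diag}(\lambda_{q+1},\dots,\lambda_N)$ and $b'\in\mathbb R^{N-q}$. Pad a $q$-dimensional instance with $(\Lambda',b')$, run the $N$-dimensional method, and keep the first $q$ coordinates. Lemma 3 applies to this method, so its response matrix satisfies (8).

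That response matrix is bounded by a constant times $1+\|b'\|$. We may therefore average (8) over $b'\sim N(0,I)$ and over $\Lambda'$. The averaged matrix $\bar G_N(A)$ is the expected top-left $q\times q$ block of $G_N(A\oplus\Lambda')$. For $A=U\operatorname{diag}(\lambda_1,\dots,\lambda_q)U^\top$, equivariance gives
$$\bar G_N(A)=U\operatorname{diag}\Big(\mathbb E\big[u_N(\lambda_j;\lambda_{-j})\mid\lambda_1,\dots,\lambda_q\big]\Big)_{j\le q}U^\top .$$
By (6) and (14),
$$\int_{\Omega_q}\|\bar G_N(A)-g_N(A)\|_F^2\,dA\le C_{q,\nu}\,qM/n\longrightarrow0 .$$

Thus, for each test function $\varphi$, the left side of (8) with $G=g_N(A)$ tends to zero. By (6), this left side is a bounded linear functional of $g_N\in L^2(\nu)$. The sequence $g_N$ is bounded in $L^2(\nu)$, so a subsequence converges weakly to some $g$. The limit satisfies (8). It satisfies (9) by weak lower semicontinuity. ∎

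## C Proof of Lemma 5

We work in dimension $q$. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $A$. We have
$$(A+tI)^{-1}=\partial\log\det(A+tI),\qquad \operatorname{tr}(\operatorname{adj}(\partial)\,\partial)=q\det(\partial).$$
So, for $f(\lambda)=1/(\lambda+t)$ with $t>0$, identity (5) gives
$$\operatorname{tr}\big(\operatorname{adj}(\partial)f(A)\big)=\frac{q\beta_q}{\prod_i(\lambda_i+t)}=(-1)^{r}q\beta_q\,f[\lambda_1,\dots,\lambda_q].$$
Expanding in powers of $1/t$ shows that the first and last expressions agree for every polynomial $f$. Integrating by parts $r$ times gives
$$\int\operatorname{tr}\big(f(A)\operatorname{adj}(\partial)\varphi\big)\,dA=q\beta_q\int\varphi(A)\,f[\lambda_1,\dots,\lambda_q]\,dA. \tag{15}$$
Both sides are continuous in the $C^r$ norm of $f$ on a compact interval that contains all spectra in the support of $\varphi$. Hence (15) holds for every $f$ that is smooth near that interval.

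Let $g_\eta=g*\chi_\eta$, where $\chi_\eta$ is a smooth mollifier supported in $(-\eta,\eta)$. For $A$ with spectrum in $(\mu+\eta,1-\eta)$,
$$g_\eta(A)=\int g(A-tI)\,\chi_\eta(t)\,dt .$$
Equation (8) is translation invariant, and $g(A)$ is integrable by (6). So $g_\eta(A)$ satisfies (8) on this smaller domain.

By (15), the continuous function $g_\eta[\lambda_1,\dots,\lambda_q]$ vanishes on that domain. Taking $A=\lambda I$ gives $g_\eta^{(r)}(\lambda)=0$. Thus $g_\eta$ is a polynomial of degree at most $r-1$ on $(\mu+\eta,1-\eta)$. Since $g_\eta\to g$ locally in $L^2$, the same holds for $g$ on $(\mu,1)$. ∎

## D Proof of Theorem 2

Let $\kappa=1/\mu\ge2$ and $\rho=\rho_\mu$, so that $\rho>1/6$. We show that, for an absolute constant $C_1$,
$$\mathcal G_d(\mu)\ge(r\kappa)^{-C_1}\rho^{\,r}\qquad\text{whenever }d\ge(r\kappa)^{C_1}. \tag{16}$$

This implies the theorem. For $k=r$, use (10). For $k=m$, use (11) with $\mu=r^{-2}$, together with
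$$\rho_\mu^r=\Big(\frac{r-1}{r+1}\Big)^r\ge\frac19,\qquad\Gamma_m(1-\pi)\le\rho_{1-\pi}^{-m}.$$

By monotonicity, it suffices to prove (16) for $d=\lceil(q\kappa)^{C_0}\rceil$, where $C_0$ is a sufficiently large absolute constant. Fix a method with relative bias at most $\epsilon$ in this dimension.

**Reduction to a test function.** We have
$$|\operatorname{tr}G(A)-\operatorname{tr}A^{-1}|=\big|\mathbb E_b\,b^\top(h-A^{-1}b)\big|\le\epsilon\operatorname{tr}A^{-1}.$$
Substitute $A=\frac{1-\mu}2(zI+Y)$, where $z=\frac{1+\mu}{1-\mu}\le3$. Then $\Omega_d$ becomes the ball $\|Y\|<1$. On this ball, the eigenvalues $w_i$ of $(zI+Y)^{-1}$ lie in $[1/4,\kappa]$.

Put $f(Y)=\sum_iw_i$, and let $\partial$ now denote the gradient in $Y$. By (7) and integration by parts, every smooth $\varphi$ with compact support in the ball satisfies
$$\Big|\int\varphi\;e_q(\partial)f\,dY\Big|\le\epsilon\,d\kappa\,\|e_q(\partial)\varphi\|_{L^1}. \tag{17}$$

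Apply (5) to $zI+Y$ and differentiate in $z$. This gives
$$-e_q(\partial)f=\beta_q\sum_{|J|=q}\Big(\prod_{i\in J}w_i\Big)\sum_{i\in J}w_i\ \ge\ \frac{q\beta_q}4\cdot\frac{(f-q\kappa)_+^q}{q!}=\frac{(f-q\kappa)_+^q}{2^{q+1}}. \tag{18}$$
For the inequality, choose the $q$ distinct indices in order. At each choice, the unused $w_i$ sum to at least $f-q\kappa$.

**The test function.** Let $V$ be a centered Gaussian element of $\mathbb S^d$ whose orthonormal coordinates are independent with variance $1/(2d)$. We use two published facts.

- For $t>0$, $\ \mathbb P(\|V\|\ge1+t)\le2e^{-dt^2}$ [8].
- The expected spectral distribution of $V$ is within Kolmogorov distance $O(d^{-1/4})$ of the semicircle law on $[-1,1]$ [3].

Put $\eta=(q\kappa)^{-2}$. Let $\gamma$ be the density of $Y=(1-\eta)V$, whose coordinates have variance $\tau=(1-\eta)^2/(2d)$. The event $\mathcal N=\{\|Y\|\ge1-3\eta/4\}$ has probability at most $2e^{-d\eta^2/16}$.

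Let $\zeta$ be a smooth product probability density supported on the coordinate cube of half-side $\eta/(4qd)$, with first derivatives of $L^1$ norm $O(qd/\eta)$. Let $\chi$ be the convolution of the indicator of $\{\|Y\|\le1-\eta/2\}$ with $q$ copies of $\zeta$. Then:

- $0\le\chi\le1$, and $\chi=1$ outside $\mathcal N$;
- $\chi$ is supported in $\{\|Y\|\le1-\eta/4\}$;
- every coordinate derivative of $\chi$ of order $j\le q$ is bounded by $d^{2j}$, since each derivative can be placed on a different copy of $\zeta$.

We take $\varphi=\gamma\chi$.

**The right side of (17).** Orthogonality of Hermite polynomials gives, for every homogeneous polynomial $Q$ of degree $j$,
$$\int(Q(\partial)\gamma)^2/\gamma=\tau^{-j}\,Q(\partial)Q .$$
For index sets $J,J'$ of size $q$, the constant $\det(\partial_{JJ})\det(Y_{J'J'})$ is zero unless $J=J'$. In that case it equals $(q+1)!/2^q$, by (4) in dimension $q$ with $t=1$. Therefore
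$$\|e_q(\partial)\gamma\|_{L^1}\le\Big(\tau^{-q}\binom dq\frac{(q+1)!}{2^q}\Big)^{1/2}\le2\sqrt{q+1}\,d^q .$$

By the Leibniz rule, $e_q(\partial)\varphi-\chi\,e_q(\partial)\gamma$ is a sum of at most $(2d)^q$ terms. Each is a derivative of $\chi$ of some order $j\ge1$, times a derivative of $\gamma$ of order $q-j$, times a coefficient of size at most one. Each is supported in $\mathcal N$. By the Cauchy–Schwarz inequality, its $L^1$ norm is at most
$$d^{2j}(q/\tau)^{(q-j)/2}\,\mathbb P(\mathcal N)^{1/2}\le d^{2q}\,\mathbb P(\mathcal N)^{1/2}.$$
For large $C_0$, these terms sum to at most one. Hence
$$\|e_q(\partial)\varphi\|_{L^1}\le3\sqrt{q+1}\,d^q. \tag{19}$$

**The left side of (17).** The integral of $1/(z+y)$ against the semicircle law is $2(z-\sqrt{z^2-1})=2\rho$. The function
$$y\mapsto\frac1{z+\max\{(1-\eta)y,\,-1\}}$$
is monotone with values in $[0,\kappa]$. On $[-1,1]$ it differs from $1/(z+y)$ by at most $\eta\kappa^2=q^{-2}$. Outside $\mathcal N$, its sum over the eigenvalues of $V$ equals $f(Y)$. So, for large $C_0$,
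$$\frac{\mathbb E[f\,\mathbf 1_{\mathcal N^c}]-q\kappa}d\ge2\rho-q^{-2}-O(\kappa d^{-1/4})-\kappa\,\mathbb P(\mathcal N)-\frac{q\kappa}d\ge2\rho-2q^{-2}.$$

By (18) and Jensen's inequality, the left side of (17) is at least
$$\tfrac12d^q(\rho-q^{-2})^q\ge\tfrac12(d\rho)^q(1-6q^{-2})^q\ge(d\rho)^q/54,$$
where we used $\rho>1/6$ and $q\ge3$. Combining this with (17) and (19) gives
$$\epsilon\ge\frac{\rho^{\,r+1}}{162\sqrt{q+1}\;d\kappa}.$$
Since $d=\lceil(q\kappa)^{C_0}\rceil$ and $r\kappa\ge4$, this proves (16). ∎
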